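\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prot}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Lower Bound on Information Spread\\ by Memory-less Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the self-stabilizing bit-dissemination problem, $n$ agents must come to share the binary opinion of a single source that they cannot recognize.
We consider memory-less agents who update in parallel, each after seeing $\ell$ opinions drawn uniformly with replacement.
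D'Archivio and Vacus (DISC 2024) proved that, for constant~$\ell$ and any $\varepsilon>0$, every protocol needs $n^{1-\varepsilon}$ rounds with high probability from some initial configuration.
We give a short proof of their theorem.
The pigeonhole principle yields a truncated distance that the mean-field dynamics never increases, and a variance computation followed by Markov's inequality concludes.
The proof uses no martingale theory, no exponential tail bound and no compactness argument.
It also gives more: the worst-case expected convergence time is $\Omega(n)$ for constant~$\ell$, and the $n^{1-\varepsilon}$ bound holds whenever $\ell=o(\log n)$.
\end{abstract}

\section{Introduction}

In many animal groups, a few individuals know something useful, and the others can learn it only by watching their neighbours.
The \textit{bit-dissemination} problem of Boczkowski, Korman and Natale~\cite{BKN} is a model in which to ask what resources such learning requires.
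Following Korman and Vacus~\cite{KV}, we take communication to be passive, so that an agent reveals its current choice and nothing else.
This paper is about why the task is slow for agents who observe little and remember nothing.

\paragraph*{Informal description of the problem.}
Each of $n$ agents displays one bit.
One agent, the \textit{source}, always displays the correct one.
In each round, all the others look at $\ell$ random agents, and choose their next bit from their current bit and what they have just seen.
An adversary picks the starting bits, including that of the source.
We count the rounds until the whole population is permanently correct.

\paragraph*{Previous works.}
When agents update one at a time, Becchetti et al.~\cite{BCKPTV} showed that memory-less protocols need $\Omega(n^2)$ updates in expectation, however large the samples are.
Parallel updates can be far more efficient: the \textit{minority} dynamics converges in $O(\log^2 n)$ rounds with high probability, using samples of order $\sqrt{n\log n}$~\cite{BCPTVZ}.
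D'Archivio and Vacus~\cite{DV} showed that this speed-up is impossible with constant samples, for which almost $n$ rounds are necessary.

We know of no other proof of their theorem.
Theirs has a simple core: the drift of a protocol is a polynomial of bounded degree, so it keeps one sign on some interval, and the adversary can force the process to cross that interval against the drift.
Carrying this out takes considerably more work.
The interval is found by passing to subsequences along which the roots converge.
Two different estimates rule out upward and downward jumps over it, and protocols with zero drift are treated separately.
The crossing time is then bounded through a Doob decomposition, a version of Azuma's inequality that allows exceptional steps, and a pathwise comparison between the process and its martingale part.
This suggests the following question.

\begin{center}
\textit{Can the lower bound be derived from a single inequality about one round of the process?}
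\end{center}

\subsection{Problem Definition}

We use the model of~\cite{DV}, with $n\ge2$ agents and sample size $\ell\ge1$.
The source holds the correct opinion $z\in\{0,1\}$ in all rounds.
For each~$n$, a protocol~$\prot$ specifies two functions
\[
    g_n^{[0]},\,g_n^{[1]}:\{0,\dots,\ell\}\to[0,1].
\]
In each round, every non-source agent draws $\ell$ agents uniformly with replacement from the whole population.
If its opinion is~$b$ and it sees $k$ ones, then its next opinion is~$1$ with probability $g_n^{[b]}(k)$, and~$0$ otherwise.
Agents update simultaneously and independently.

Let $X_t$ count the agents with opinion~$1$ in round~$t$, and let $p_t:=X_t/n$.
The convergence time from a configuration $C=(z,X_0)$ is
\[
    \tau_n(\prot,C):=\inf\{t\ge0 : p_s=z \text{ for all } s\ge t\}.
\]
An event holds with high probability (w.h.p.) if it fails with probability at most $n^{-\Omega(1)}$.

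\subsection{Our Results}

Our main contribution is a new proof of the following theorem.

\begin{theorem}[{\cite[Theorem 1]{DV}}] \label{thm:main}
    Let $\ell$ be constant. Every protocol~$\prot$ admits initial configurations $(C_n)$ such that, for all $\varepsilon>0$,
    \[
        \Pr\big[\tau_n(\prot,C_n)<n^{1-\varepsilon}\big]\le n^{-\Omega(1)}.
    \]
\end{theorem}

We prove it in an explicit form, valid for all $n$ and~$\ell$. Throughout the paper,
\[
    d:=\ell+1 \qquad\text{and}\qquad \delta:=\frac{1}{d\,2^{d}}\le\frac18 .
\]

\begin{theorem} \label{thm:explicit}
    For all $n\ge2$ and $\ell\ge1$, and every protocol~$\prot$, there is a configuration~$C_n$, in which only the source is correct, such that for every integer $T\ge1$,
    \[
        \Pr\big[\tau_n(\prot,C_n)<T\big]\le\frac{T}{\delta^2 n}.
    \]
\end{theorem}

Theorem~\ref{thm:main} follows by taking $T=\lceil n^{1-\varepsilon}\rceil$: the bound is then at most $\delta^{-2}(n^{-\varepsilon}+n^{-1})$, and $\delta$ is a constant.

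The proof of Theorem~\ref{thm:explicit} occupies Sections~\ref{sec:prelim} to~\ref{sec:main}.
From~\cite{DV} we keep the mean-field polynomial~$f$, the idea of counting its fixed points, and the choice of a source that opposes the drift.
Two observations replace the rest of their argument.
First, $f$ is monotone on $[0,2^{-d}]$, however irregular it is elsewhere.
We therefore look for the interval there, where comparing values of~$f$ is enough to exclude jumps.
Second, we measure progress across the interval by a distance that is \emph{truncated} at~$\delta$.
The map~$f$ does not increase this distance anywhere in $[0,1]$, so one inequality covers all states, and there is no need to track when the process enters or leaves the interval.

The explicit form has three further consequences which, to our knowledge, are new.

\begin{corollary} \label{cor:more}
    Let $\prot$ be a protocol with sample size $\ell=\ell(n)$, and let $C_n$ be as in Theorem~\ref{thm:explicit}.
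    \begin{itemize}
        \item[(i)] If $\ell$ is constant, then $\E\,\tau_n(\prot,C_n)=\Omega(n)$.
        \item[(ii)] If $\ell=o(\log n)$, then the conclusion of Theorem~\ref{thm:main} still holds.
        \item[(iii)] If, from every configuration, $\prot$ converges in poly-logarithmic time with probability at least~$1/2$, then $\ell\ge(1/2-o(1))\log_2 n$.
    \end{itemize}
\end{corollary}

Theorem~\ref{thm:main} asks for a polynomially small probability, but the estimates in~\cite{DV} give a super-polynomially small one.
Our argument recovers this too, once a square is replaced by a hyperbolic cosine and the variance bound by Hoeffding's lemma (Appendix~\ref{sec:tail}).

\begin{theorem} \label{thm:tail}
    Theorem~\ref{thm:explicit} also holds with $4\exp(-2\delta^2n/T)$ as its right-hand side.
    In particular, for constant~$\ell$ and $0<\varepsilon\le1$, the bound in Theorem~\ref{thm:main} can be taken to be $4\exp(-\delta^2n^{\varepsilon})$.
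\end{theorem}

\subsection{Other Related Works}

Giakkoupis, Los, Sauerwald and Ziccardi~\cite{GLSZ} recently showed that the minority dynamics solves bit-dissemination in poly-logarithmic time for suitable poly-logarithmic sample sizes, assuming that $n$ and $\ell$ are odd and satisfy an arithmetic condition.
For that dynamics without a source, they also prove slow convergence for sample sizes between~$17$ and a logarithmic threshold.
They do so by keeping the process away from consensus by a margin exponentially small in~$\ell$, which is close in spirit to Case~2 of our proof.
Berenbrink, Giriyan, G\"otte and Richa~\cite{BGGR} show that, without a source, odd samples of size $\Theta(\log^{1+\varepsilon}n)$ suffice for fast consensus under the same dynamics, for $0<\varepsilon\le1$.

The principle that a protocol cannot be fast in both directions already underlies the sequential bound of~\cite{BCKPTV}.
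The potentials we use are classical.
Controlling the squared distance to a convex set through a nearest point goes back to Blackwell~\cite{Bla}, and the hyperbolic cosine potential to Spencer~\cite{Spe}.
For general hitting-time bounds derived from one-step estimates, see~\cite{Haj,Kot}.

\section{Preliminaries} \label{sec:prelim}

From now on, $n$, $\ell$ and $\prot$ are fixed.
We begin with two simple observations from~\cite{DV}, together with their proofs.

\paragraph*{Consensus must be absorbing.}
If $g_n^{[0]}(0)>0$, then whenever all opinions are~$0$, some agent switches to~$1$ with a fixed positive probability.
For $z=0$, the convergence time is then almost surely infinite, and our bounds hold trivially.
The same is true for $z=1$ if $g_n^{[1]}(\ell)<1$.
We may therefore assume that
\begin{equation} \label{eq:absorbing}
    g_n^{[0]}(0)=0 \qquad\text{and}\qquad g_n^{[1]}(\ell)=1.
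\end{equation}

\paragraph*{One round of the process.}
Suppose that $p_t=p$. If the source updated like everyone else, the expectation of $p_{t+1}$ would be
\[
    f(p):=\sum_{k=0}^{\ell}\binom{\ell}{k}p^k(1-p)^{\ell-k}\Big(p\,g_n^{[1]}(k)+(1-p)\,g_n^{[0]}(k)\Big).
\]
This polynomial has degree at most~$d$ and maps $[0,1]$ into itself.
Given $p_t=p$, the count $X_{t+1}$ is a sum of $n$ independent $\{0,1\}$-valued variables, and freezing the source changes its mean by at most~$1$. Hence
\begin{equation} \label{eq:moments}
    \big|\E(p_{t+1}\mid p_t=p)-f(p)\big|\le\frac1n
    \qquad\text{and}\qquad
    \Var(p_{t+1}\mid p_t=p)\le\frac1{4n}.
\end{equation}

The next proposition is the monotonicity property announced in the introduction.

\begin{proposition} \label{prop:monotone}
    Under assumption~\eqref{eq:absorbing}:
    \begin{itemize}
        \item[(a)] if $0\le q\le2^{-d}$ and $q\le p\le1/2$, then $f(q)\le f(p)$;
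        \item[(b)] if $1/2\le p\le1$, then $f(p)\ge2^{-d}$.
    \end{itemize}
\end{proposition}

\begin{proof}
    Let $m_k(x):=x^k(1-x)^{d-k}$. By definition, $f=\sum_{k=0}^d c_k m_k$ with all $c_k\ge0$, where $c_0=g_n^{[0]}(0)=0$ and $c_d=g_n^{[1]}(\ell)=1$.
    In particular $f(p)\ge p^d$, which gives~(b).

    For~(a), let $k\ge1$. The function $m_k$ increases up to $k/d$ and decreases afterwards, so its minimum on $[q,1/2]$ is attained at an endpoint.
    Since $m_k(q)\le q\le2^{-d}=m_k(1/2)$, it is attained at~$q$.
    Thus $m_k(q)\le m_k(p)$, and we sum over~$k$ with weights~$c_k$.
\end{proof}

\section{An Intermediate Result on Markov Chains} \label{sec:chain}

If $f$ never increases a truncated distance, then the process can gain that distance only through noise and through the source's own vote. Both are small.

\begin{lemma} \label{lem:drift}
    Let $J\subseteq[0,1]$ be a non-empty closed interval, and let $D(p):=\min\{\dist(p,J),\delta\}$.
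    Assume that $D(p_0)\le1/n$ and that
    \begin{equation} \label{eq:barrier}
        D(f(p))\le D(p)\qquad\text{for all } p\in[0,1].
    \end{equation}
    Then $\Pr[D(p_t)=\delta]\le(t+1)/(\delta^2n)$ for every $t\ge0$.
\end{lemma}

\begin{proof}
    We claim that, for every state~$p$,
    \begin{equation} \label{eq:step}
        \E\big(D(p_{t+1})^2\mid p_t=p\big)\le D(p)^2+\frac1n.
    \end{equation}
    If $D(p)=\delta$, this holds because $D\le\delta$ everywhere.
    Otherwise, by~\eqref{eq:barrier}, the point $h\in J$ nearest to $f(p)$ satisfies $|f(p)-h|\le D(p)$.
    Since $D(p_{t+1})\le|p_{t+1}-h|$, the left-hand side of~\eqref{eq:step} is at most
    \[
        \big(\E(p_{t+1}\mid p_t=p)-h\big)^2+\Var(p_{t+1}\mid p_t=p)
        \le\Big(D(p)+\frac1n\Big)^2+\frac1{4n}
        \le D(p)^2+\frac1n .
    \]
    The first inequality uses~\eqref{eq:moments}, and the second uses $D(p)\le1/8$ and $n\ge2$.
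    This proves~\eqref{eq:step}.
    By induction, $\E\big(D(p_t)^2\big)\le(t+1)/n$, and Markov's inequality gives the lemma.
\end{proof}

\section{The Main Proof} \label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Cut $[0,2^{-d}]$ into $d$ intervals of length~$\delta$.
The polynomial $f(p)-p$ has degree at most~$d$ and vanishes at~$0$, so it is either identically zero or has at most $d-1$ positive roots.
Either way, it does not change sign on one of these intervals, say $[a_1,a_2]$.
We choose $z$ and $J$ according to that sign, and verify~\eqref{eq:barrier}.

\medskip\noindent\textbf{Case 1: $f(p)\le p$ on $[a_1,a_2]$.}
Take $z=1$ and $J=[0,a_1]$, so that $D$ is non-decreasing.
\begin{itemize}
    \item If $p\le a_1$, then $f(p)\le f(a_1)\le a_1$ by Proposition~\ref{prop:monotone}(a), so $D(f(p))=0$.
    \item If $a_1\le p\le a_2$, then $f(p)\le p$, so $D(f(p))\le D(p)$.
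    \item If $p\ge a_2$, then $D(p)=\delta\ge D(f(p))$.
\end{itemize}

\noindent\textbf{Case 2: $f(p)\ge p$ on $[a_1,a_2]$.}
Take $z=0$ and $J=[a_2,1]$, so that $D$ is non-increasing.
\begin{itemize}
    \item If $p\ge a_2$, then $f(p)\ge\min\{f(a_2),2^{-d}\}\ge a_2$ by Proposition~\ref{prop:monotone}(a) and~(b), so $D(f(p))=0$.
    \item If $a_1\le p\le a_2$, then $f(p)\ge p$, so $D(f(p))\le D(p)$.
    \item If $p\le a_1$, then $D(p)=\delta\ge D(f(p))$.
\end{itemize}

In both cases, $1-z\in J$ and $D(z)=\delta$.
Let $C_n$ be the configuration in which the source holds~$z$ and all other agents hold $1-z$, so that $D(p_0)\le1/n$.
If $\tau_n(\prot,C_n)<T$, then $p_{T-1}=z$, and so $D(p_{T-1})=\delta$.
By Lemma~\ref{lem:drift}, this has probability at most $T/(\delta^2n)$.
This proves Theorem~\ref{thm:explicit}, and with it Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
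For~(i), take $T=\lfloor\delta^2n/2\rfloor$, which is positive for large~$n$. The convergence time is at least~$T$ with probability at least~$1/2$.
For~(ii), we have $\delta^{-2}=d^24^d=n^{o(1)}$, so $\delta^{-2}(n^{-\varepsilon}+n^{-1})\le n^{-\Omega(1)}$.
For~(iii), Theorem~\ref{thm:explicit} gives $d^24^d\ge n/(2T)$ for some poly-logarithmic~$T$, and we take logarithms.
\end{proof}

\section{Discussion and Future Works}

The argument depends on the sample size only through the width~$\delta$ of the interval, and it gives no information once $\ell\ge\frac12\log_2n$.
Together with~\cite{GLSZ}, Corollary~\ref{cor:more} places the smallest sample size that allows poly-logarithmic convergence between logarithmic and poly-logarithmic, at least for odd~$n$.
We do not know whether some memory-less protocol achieves such a convergence time with $O(\log n)$ samples.

The proof also relies on the state of the population being a single number.
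With even one extra bit of memory per agent, the mean-field map acts on a space of higher dimension, where counting roots no longer produces an obstacle to cross.
The question raised in~\cite{DV} about protocols with constant memory is therefore not settled here.

\begin{thebibliography}{99}

\bibitem{BCKPTV}
L.~Becchetti, A.~Clementi, A.~Korman, F.~Pasquale, L.~Trevisan and R.~Vacus.
On the role of memory in robust opinion dynamics.
In \emph{IJCAI}, pages 29--37, 2023. arXiv:2302.08600.

\bibitem{BCPTVZ}
L.~Becchetti, A.~Clementi, F.~Pasquale, L.~Trevisan, R.~Vacus and I.~Ziccardi.
The minority dynamics and the power of synchronicity.
In \emph{SODA}, 2024. arXiv:2310.13558.

\bibitem{BGGR}
P.~Berenbrink, D.~R.~Giriyan, T.~G\"otte and A.~W.~Richa.
Fast minority dynamics with near-logarithmic size samples.
Preprint, arXiv:2612.41573.

\bibitem{Bla}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
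\emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem{BKN}
L.~Boczkowski, A.~Korman and E.~Natale.
Minimizing message size in stochastic communication patterns: fast self-stabilizing protocols with 3 bits.
In \emph{SODA}, 2017. arXiv:1602.04419.

\bibitem{DV}
N.~D'Archivio and R.~Vacus.
On the limits of information spread by memory-less agents.
In \emph{DISC}, LIPIcs 319, article 18, 2024. arXiv:2402.11553.

\bibitem{GLSZ}
G.~Giakkoupis, D.~Los, T.~Sauerwald and I.~Ziccardi.
Minority dynamics with small samples.
Preprint, arXiv:2612.07442.

\bibitem{Haj}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with applications.
\emph{Advances in Applied Probability}, 14:502--525, 1982.

\bibitem{Hoe}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{KV}
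A.~Korman and R.~Vacus.
Early adapting to trends: self-stabilizing information spread using passive communication.
In \emph{PODC}, 2022. arXiv:2203.11522.

\bibitem{Kot}
T.~K\"otzing.
Concentration of first hitting times under additive drift.
\emph{Algorithmica}, 75:490--506, 2016.

\bibitem{Spe}
J.~Spencer.
Balancing games.
\emph{Journal of Combinatorial Theory, Series B}, 23:68--74, 1977.

\end{thebibliography}

\appendix

\section{An Exponential Tail Bound} \label{sec:tail}

This appendix is not needed for Theorem~\ref{thm:main}. It uses one standard tool.

\begin{lemma}[Hoeffding's lemma~\cite{Hoe}] \label{lem:hoeffding}
    If a random variable~$B$ takes values in $[0,1]$, then $\E\,e^{s(B-\E B)}\le e^{s^2/8}$ for every real~$s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Keep $z$, $J$, $D$ and $C_n$ from Section~\ref{sec:main}, and set
\[
    \lambda:=\frac{4\delta}{T},\qquad
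    K:=\exp\Big(\lambda+\frac{\lambda^2n}{8}\Big),\qquad
    V(p):=\cosh\big(\lambda nD(p)\big).
\]
We claim that $\E(V(p_{t+1})\mid p_t=p)\le K\,V(p)$ for every state~$p$.
If $D(p)=\delta$, this holds because $V(p)$ is the maximum of~$V$.
Otherwise, choose $h\in J$ with $|f(p)-h|\le D(p)$, as in Lemma~\ref{lem:drift}.
Apply Lemma~\ref{lem:hoeffding} to each of the $n$ independent summands of~$X_{t+1}$, and use the first bound in~\eqref{eq:moments}. For $s=\pm\lambda$, this gives
\[
    \E\big(e^{sn(p_{t+1}-h)}\mid p_t=p\big)\le K\,e^{sn(f(p)-h)}.
\]
Averaging over the two signs, and using $D(p_{t+1})\le|p_{t+1}-h|$, we obtain
\[
    \E\big(V(p_{t+1})\mid p_t=p\big)\le K\cosh\big(\lambda n(f(p)-h)\big)\le K\,V(p),
\]
as claimed.
Since $V(p_0)\le\cosh\lambda\le K$, it follows that $\E\,V(p_{T-1})\le K^T$.
By Markov's inequality and $\delta\le1/8$,
\[
    \Pr\big[\tau_n(\prot,C_n)<T\big]
    \le\frac{K^T}{\cosh(\lambda n\delta)}
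    \le2\exp\Big(4\delta-\frac{2\delta^2n}{T}\Big)
    \le4\exp\Big(-\frac{2\delta^2n}{T}\Big).
\]
For the second statement, take $T=\lceil n^{1-\varepsilon}\rceil\le2n^{1-\varepsilon}$.
\end{proof}

\end{document}
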